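# Byzantine Machine Learning: optimal robustness from $n/f$ selected inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krum and MultiKrum protect distributed learning against $f$ Byzantine workers out of $n$ by keeping $m$ of the submitted vectors and discarding the others. Bareilles, Bouaziz, Fageot and El Mhamdi recently bounded the robustness coefficient $\kappa^\star$ of these two rules. We determine how small this coefficient can be for *any* rule that keeps $m$ inputs. When the kept inputs may be weighted, the answer in high dimension is asymptotically $\max\{f/(n-2f),\,1/m\}$, and the transition between the two regimes is sharp. In every dimension, an affine combination of $\lceil n/f\rceil$ inputs reaches the universal lower bound $f/(n-2f)$ exactly, and so does a convex combination of $(1+o(1))\,n/f$ inputs. In high dimension, fewer than $(n-f)/(f+1)$ inputs do not suffice. For plain averages, we give a polynomial-time selection rule whose guarantee is arbitrarily close to $\bigl(f+\frac{n-f}{m}\bigr)/(n-2f)$. This value is exactly optimal for $m=1$ and $n$ even, and its second term is necessary up to a constant factor whenever $m\le (n-2f)/2$.

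## 1 Introduction

In distributed learning, a server repeatedly combines vectors sent by $n$ workers, of which $f$ may be Byzantine. The quality of the trained model then depends on the *aggregation rule*. A standard measure of a rule is the worst-case ratio between its squared error and the variance of the honest vectors [AFG+23]. Bareilles, Bouaziz, Fageot and El Mhamdi [BBFE26] call this ratio the *robustness coefficient* $\kappa^\star$. It is never smaller than $f/(n-2f)$.

Many defenses work by selection: they accept some of the submitted vectors and combine only those. Krum accepts one vector, and MultiKrum averages $m$ of them [BEGS17]. The output of such a rule is made of whole updates and can be traced back to a list of workers.

The analysis of MultiKrum in [BBFE26] asks how robustness varies with $m$. Its upper bound starts to decrease at a transition point close to $0.17\,n$ when $f\ll n$, and it singles out $m=n-f$ as the most promising choice. For that choice and $n>3f$, the same work shows that MultiKrum stays a factor $4$ above the universal bound.

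These results leave open whether the limitations come from MultiKrum or from selection itself. We show that they come from MultiKrum. The number of inputs needed for optimal robustness is about $n/f$, the inverse of the Byzantine fraction. With $10\%$ of Byzantine workers, ten suitably weighted inputs are as robust as any function of all the inputs, whatever the number of workers and the dimension.

### 1.1 Contributions

- We bound from both sides the best coefficient of a rule that forms a weighted combination of $m$ inputs. The bounds agree asymptotically, and they are equal once $m\ge n/f$.
- We locate the smallest $m$ that allows exact optimality. For a fixed Byzantine fraction and large $n$, it is $\lceil n/f\rceil-1$ or $\lceil n/f\rceil$.
- We give an efficient replacement for MultiKrum's selection step. It reads only pairwise distances and outputs a plain average of $m$ inputs. For $m=1$ and $n$ even, we obtain the exact optimum $n/(n-2f)$.

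The proofs start from a reformulation: a point is a good aggregate exactly when the Krum score, seen as a function on the whole space, lies above a paraboloid centered at that point. We construct two such quadratic minorants, each with enough slack to pay for discarding most of the inputs.

Section 2 defines the problem. Section 3 states the results and proves the lower bounds, and Section 4 proves the upper bounds. Section 5 evaluates the bounds on an example, and Section 6 lists what remains open.

### 1.2 Background & Related Work

**Attacks.** Byzantine vectors can hide within the spread of the honest ones and still shift a distance-based aggregate [EGR18, BBG19]. All our guarantees are deterministic and hold against an adversary who knows every input.

**Defenses / aggregation rules.** Besides MultiKrum, the rule SMEA [AGG+23] outputs an average of $n-f$ inputs. It uses exhaustive search, and its guarantee is no better than $4f/(n-2f)$. The closest earlier result with few inputs is Krum applied after random bucketing [KHJ22]. It returns the mean of one bucket, whose size has order $n/f$. Its error has the optimal order, in expectation over the buckets and up to a constant factor.

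**Notions of robustness.** We use the coefficient of [AFG+23, BBFE26] unchanged. Convergence guarantees stated in terms of it, such as [AFG+23, Th. 1], therefore apply to our rules. The coefficient has also been studied for sign vectors [PDE26].

**Tools.** Approximating a mean by $m$ points with squared error of order $1/m$ is Maurey's lemma [Pis81]; see also [ABMT20]. That lemma needs a known target, whereas one selection must here serve every possible honest set. The Krum score is the squared distance to a measure of [CCM11]. Our first minorant uses the conformal barycenter of [DE86], and our second uses weights of the kind found in Student-type M-estimators [KT91]. The selection steps adapt Brewer's sampling scheme [Bre75], volume sampling [DRVW06], and iterated rounding with variance control [Ban19].

**Known results on selection rules.** Table 1 compares the earlier bounds with ours.

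| Output | Upper bound | Lower bound |
|---|---|---|
| Krum [BBFE26], $n$ even | $(\sqrt2+1)^2\frac{n-f}{n-2f}$ | $\frac{n-2}{n-2f+2}$ |
| Best single input, $n$ even (**this work**) | $\frac{n}{n-2f}$ | $\frac{n}{n-2f}$ |
| Best average of $m\le n-2f$ inputs (**this work**) | $\frac{f+(n-f)/m}{n-2f}$ | $\frac{f+(n-f)/(2m)}{n-2f}$ if $2m$ divides $n-2f$ |
| Best affine combination of $m\ge n/f$ inputs (**this work**) | $\frac{f}{n-2f}$ | $\frac{f}{n-2f}$ [AFG+23] |

*Table 1: Bounds on the robustness coefficient. In the last three rows, the lower bound holds for every rule of the class.*

## 2 Robustness of selection rules

This section defines the classes of rules we compare and relates their robustness to the Krum score.

**Notations.** We fix integers $1\le f<n/2$ and write
$$h=n-f,\qquad g=n-2f .$$
The inputs are $\mathcal X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. The letter $S$ always denotes a subset of $[n]$ of size $h$. Its mean is $\bar x_S$ and its variance is $\Sigma_S=\frac1h\sum_{i\in S}\|x_i-\bar x_S\|^2$. We write $t_+=\max(t,0)$.

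### 2.1 Selection rules

The *score* of a point $y\in\mathbb R^d$ is its mean squared distance to the $h$ nearest inputs:
$$s(y)=\min_S\frac1h\sum_{i\in S}\|x_i-y\|^2=\min_S\bigl(\|y-\bar x_S\|^2+\Sigma_S\bigr).\tag{1}$$
The rule $m$-MultiKrum averages the $m$ inputs of lowest score.

**Definition 1.** A rule $F:(\mathbb R^d)^n\to\mathbb R^d$ is *$m$-affine* if, for every $\mathcal X$, one can write $F(\mathcal X)=\sum_ic_ix_i$ with $\sum_ic_i=1$ and at most $m$ nonzero weights $c_i$. It is *$m$-convex* if the weights can also be taken nonnegative, and *$m$-uniform* if they can be taken in $\{0,1/m\}$.

The weights may depend on all the inputs. Thus $m$-MultiKrum is $m$-uniform.

### 2.2 Robustness of aggregators

**Definition 2.** Given $\mathcal X$ and $z\in\mathbb R^d$, let $\kappa(z)$ be the least $\kappa\ge0$ such that $\|z-\bar x_S\|^2\le\kappa\,\Sigma_S$ for all $S$, or $+\infty$ if there is none. The *robustness coefficient* of $F$ is $\kappa^\star(F)=\sup_{\mathcal X}\kappa(F(\mathcal X))$. We denote by
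$$K_m^{\rm aff}\le K_m^{\rm conv}\le K_m^{\rm unif}$$
the infima of $\kappa^\star$ over the three classes, for given $n$, $f$ and $d$.

These infima are attained. Indeed, for each $\mathcal X$ the allowed outputs form a closed set, and the sublevel sets of $\kappa(\cdot)$ are compact.

**Proposition 1** (Universal lower bound, [AFG+23, Prop. 6]). *Every rule $F$ satisfies $\kappa^\star(F)\ge f/g$.*

*Remark 1.* The value $f/g$ is easy to reach when the form of the output is unconstrained, and we claim no novelty for that fact. On the line, the intervals with center $\bar x_S$ and radius $\sqrt{f\Sigma_S/g}$ meet pairwise, at the mean of the shared inputs. They therefore have a common point, and one can proceed coordinate by coordinate. Our subject is the constraint on $m$.

The next proposition is used in almost every proof below.

**Proposition 2** (The score determines robustness). *For $\kappa>0$, we have $\kappa(z)\le\kappa$ if and only if*
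$$\|y-z\|^2\le(1+\kappa)\,s(y)\qquad\text{for all }y\in\mathbb R^d .$$

*Proof.* By (1), it suffices to treat one set $S$. If $\|z-\bar x_S\|^2\le\kappa\Sigma_S$, Young's inequality gives
$$\|y-z\|^2\le(1+\kappa)\|y-\bar x_S\|^2+\bigl(1+\tfrac1\kappa\bigr)\|z-\bar x_S\|^2\le(1+\kappa)\bigl(\|y-\bar x_S\|^2+\Sigma_S\bigr).$$
Conversely, at $y=\bar x_S+(\bar x_S-z)/\kappa$, the inequality between the two outer terms simplifies to $\|z-\bar x_S\|^2\le\kappa\Sigma_S$. ∎

## 3 The bounds on the best coefficient with $m$ inputs

All the upper bounds in this section hold in every dimension.

### 3.1 The upper bounds

**Theorem 1** (Weighted selection). *For every $m\ge3$,*
$$K_m^{\rm aff}\le\max\Bigl\{\frac f{n-2f},\ \frac{m-1}{m(m-2)}\Bigr\}.\tag{2}$$
*For all integers $D\ge2$ and $m>D(D+2)$,*
$$K_m^{\rm conv}\le\max\Bigl\{\frac f{n-2f},\ \frac{D^2}{(D-1)^2}\cdot\frac1{m-D(D+2)}\Bigr\}.\tag{3}$$

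With $D=\lceil m^{1/3}\rceil$, the second term of (3) is $(1+O(m^{-1/3}))/m$. The cost of the adversary and the cost of selection thus combine through a maximum. For plain averages, they add up instead.

**Theorem 2** (Plain averages).

*(a) For $1\le m\le n-2f$,*
$$K_m^{\rm unif}\le\frac{f+(n-f)/m}{n-2f}.$$

*(b) For $1\le m<n-2f$ and $\delta\in(0,1)$, there is a deterministic $m$-uniform rule with*
$$\kappa^\star\le\frac{f+\delta+(n-f)/m}{n-2f-\delta}$$
*that selects its inputs from their pairwise distances alone. It uses $O(n^2d)+\mathrm{poly}(n/\delta)$ real operations, counting square roots and logarithms as operations.*

*(c) For $1\le m\le n-f$,*
$$K_m^{\rm unif}\le\frac{\bigl(\sqrt f+\sqrt{(n-f)/m}\bigr)^2}{n-2f}.$$

For comparison, the coefficient of $m$-MultiKrum is at least $\frac{n-2}{n-2f+2}$ for every $m\le n/2$ (Appendix B). It is therefore suboptimal by an unbounded factor when $f/n\to0$ and $m\to\infty$ in that range. At $m=n-f$, part (c) gives $(\sqrt f+1)^2/(n-2f)$, while MultiKrum has coefficient at least $4f/(n-2f)$ if $n>3f$ [BBFE26].

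Let $m^\dagger_{\rm aff}$ and $m^\dagger_{\rm conv}$ be the smallest values of $m$ for which $K_m^{\rm aff}$ and $K_m^{\rm conv}$, respectively, equal $f/(n-2f)$.

**Theorem 3** (The transition point). *If $d\ge n$, then*
$$\frac{n-f}{f+1}\le m^\dagger_{\rm aff}\le\Bigl\lceil\frac nf\Bigr\rceil,\qquad m^\dagger_{\rm aff}\le m^\dagger_{\rm conv}\le\frac nf+O\Bigl(\bigl(\tfrac nf\bigr)^{2/3}\Bigr).$$
*In particular, if $n/f$ is fixed and $n$ is large enough, then $m^\dagger_{\rm aff}$ is $\lceil n/f\rceil-1$ or $\lceil n/f\rceil$.*

*Proof.* The lower bound is part of Theorem 4 below. For $m=\lceil n/f\rceil\ge3$, we have $\frac{m-1}{m(m-2)}\le\frac1{m-2}\le\frac fg$. So (2) and Proposition 1 give $K_m^{\rm aff}=f/g$.

Likewise, (3) gives $K^{\rm conv}_m=f/g$ as soon as
$$m\ge D(D+2)+\frac{D^2}{(D-1)^2}\cdot\frac gf,$$
and we take $D=\lceil(n/f)^{1/3}\rceil\ge2$. The last claim follows from $\frac{n-f}{f+1}=(\frac nf-1)\frac f{f+1}$. ∎

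### 3.2 Two lower bounds

**Theorem 4** (Lower bound for weighted selection). *Let $d\ge n$ and $m\le n-f$. Then*
$$K_m^{\rm aff}\ge\max\Bigl\{\frac f{n-2f},\ \frac1m-\frac1{n-f}\Bigr\}.$$
*Moreover, $K_m^{\rm aff}=f/(n-2f)$ requires $m\ge(n-f)/(f+1)$.*

Since $1/h\le K_m^{\rm aff}/f$, the first bound implies $K_m^{\rm aff}\ge\frac f{(f+1)m}$. With Theorem 1, we obtain for $d\ge n$ and $m\le n-f$
$$K_m^{\rm aff},\ K_m^{\rm conv}=(1+o(1))\max\Bigl\{\frac f{n-2f},\frac1m\Bigr\}\qquad\text{as }f,m\to\infty,$$
uniformly in $n$. With Theorem 2(c), all three classes have this order of magnitude for all values of $f$ and $m\le n-f$.

*Proof of Theorem 4.* Let $e_0,\dots,e_{n-1}$ be orthonormal, and first take these vectors as inputs. An output with weight vector $c$ has $\|c\|^2\ge1/m$. For a set $S$ containing the support of $c$, the squared error is $\|c\|^2-1/h$, while $\Sigma_S\le1$. With Proposition 1, this proves the first claim.

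Now assume $K_m^{\rm aff}=f/g$. Take as inputs $e_1,\dots,e_h$ and $f$ copies of $Le_0$. For each $L>0$, there is a point $z=\sum_{i\le h}c_ie_i+tLe_0$ with $\kappa(z)\le f/g$, such that $t+\sum c_i=1$ and at most $m$ of these weights are nonzero.

Suppose that $t=0$ for some $L$. By averaging, some $U\subset[h]$ of size $g$ has $\sum_{i\in U}c_i\le1$. Let $S$ consist of $U$ and the $f$ copies. Then
$$\|z-\bar x_S\|^2\ge\frac1m-\frac2h+\frac g{h^2}+\frac{f^2L^2}{h^2},\qquad\frac fg\,\Sigma_S=\frac fh-\frac f{h^2}+\frac{f^2L^2}{h^2}.$$
Comparing the two gives $1/m\le(f+1)/h$.

Otherwise, $t\ne0$ for every $L$, so at most $m-1$ of the $c_i$ are nonzero. The set $S=[h]$ gives
$$t^2L^2+\sum_{i\le h}\bigl(c_i-\tfrac1h\bigr)^2\le \frac fg .$$
Hence $t\to0$ as $L\to\infty$, which forces $m\ge2$. Using $\sum c_i^2\ge(1-t)^2/(m-1)$ and passing to the limit, we get $\frac1{m-1}\le\frac fg+\frac1h\le\frac{f+1}g$. Thus $m\ge(h+1)/(f+1)$. ∎

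**Theorem 5** (Lower bound for plain averages). *For every $d\ge1$ and $m\le n-f$,*
$$K_m^{\rm unif}\ge\frac fg+\frac h{g^2}\Bigl\lfloor\frac g{2m}\Bigr\rfloor .$$
*If $n$ is even, then $K_1^{\rm unif}=n/(n-2f)$.*

So the excess over $f/g$ in Theorem 2(a) is optimal up to a factor $2$ when $2m$ divides $g$, and up to a factor $4$ whenever $2m\le g$.

*Proof.* Let $k=\lfloor g/(2m)\rfloor$. On a line, place $f$ inputs at $-1$, $g-k$ inputs at $0$ and $f+k$ inputs at $1$. Then $h\,s(1)=g-k$ and $h\,s(-1)=g+3k$.

The output $z$ is a multiple of $1/m$, so either $z\le0$ or $z\ge1/m\ge2k/g$. Apply Proposition 2 with $y=1$ in the first case and $y=-1$ in the second:
$$1+\kappa(z)\ge\frac hg\min\Bigl\{\frac1{1-k/g},\ \frac{(1+2k/g)^2}{1+3k/g}\Bigr\}\ge\frac hg\Bigl(1+\frac kg\Bigr).$$
This is the first claim.

For the second, place $n/2$ inputs at $0$ and $n/2$ at $1$. The output $z$ is one of the two points. The other point $y$ has $h\,s(y)=g/2$, so $\kappa(z)\ge2h/g-1=n/g$. Theorem 2(a) gives the matching upper bound. ∎

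## 4 Proofs

This section proves Theorems 1 and 2. We first bound the score from below by a quadratic function, and then approximate its minimizer using $m$ inputs.

### 4.1 Two key lemmas

The first lemma finds a fractional set of $n-2f$ inputs whose total squared distance to any point is at most that of any possible honest set. On the line, deleting the $f$ smallest and the $f$ largest inputs has this property. In higher dimension, we delete the inputs outside a ball. The ball is chosen so that the deleted inputs are balanced after a stereographic projection.

**Lemma 1** (Trimming). *For every $\delta\in[0,1)$, there is $w\in[0,1]^n$ with $\sum_iw_i=g-\delta$ such that*
$$\sum_{i=1}^nw_i\|x_i-y\|^2\le h\,s(y)\qquad\text{for all }y\in\mathbb R^d.\tag{4}$$
*If $\delta>0$, such a vector can be computed from the pairwise distances in $\mathrm{poly}(n/\delta)$ operations.*

*Proof.* Condition (4) is closed in $w$, so the case $\delta=0$ follows from the others by compactness. Let $\delta>0$. If $h$ inputs coincide, every $S$ contains $g$ of them, and we put all the weight on them. Assume that this does not happen.

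*Setting.* For a center $c\in\mathbb R^d$ and a scale $\sigma>0$, define
$$P(x)=\Bigl(\frac{c-x}\sigma,1\Bigr)\in\mathbb R^{d+1},\qquad\xi(x)=\frac{2P(x)}{\|P(x)\|^2}-(0,1),\qquad B(x)=\log\frac{\|x-c\|^2+\sigma^2}\sigma .$$
The vector $\xi(x)$ has norm one, and the gradient of $B(x)$ with respect to $(c,\sigma)$ is $\xi(x)/\sigma$. The inversion identity $\bigl\|\frac{P}{\|P\|^2}-\frac{P'}{\|P'\|^2}\bigr\|=\frac{\|P-P'\|}{\|P\|\|P'\|}$ gives
$$\|x-y\|^2=e^{B(x)+B(y)}\,\frac{1-\langle\xi(x),\xi(y)\rangle}2 .\tag{5}$$

Put $k=2f+\delta<n$ and $\varepsilon=\delta/(4n)$. Let $\phi$ be the function that vanishes on $(-\infty,-\varepsilon]$ and has derivative $\phi'(t)=\min\{1,(1+t/\varepsilon)_+\}$. Then $t_+\le\phi(t)\le t_++\varepsilon$. Define
$$\Phi(c,\sigma)=\min_{\ell\in\mathbb R}\Bigl[k\ell+\sum_i\phi\bigl(B(x_i)-\ell\bigr)\Bigr].$$
For a minimizing $\ell$, set $\beta_i=\phi'(B(x_i)-\ell)\in[0,1]$, so that $\sum_i\beta_i=k$. Set also $\gamma=\sum_i\beta_i\xi(x_i)$.

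*Step 1: if $\|\gamma\|\le\delta/2$, the weights $w_i=1-\beta_i$ satisfy (4).* Fix $y$ and $S$. Let
$$\mu_i=e^{B(x_i)-\ell},\qquad d_i=\tfrac12\bigl(1-\langle\xi(x_i),\xi(y)\rangle\bigr)\in[0,1].$$
If $w_i>0$, then $\mu_i\le1$. If $\beta_i>0$, then $\mu_i\ge1-\varepsilon$. Hence $\min(\mu_i,1)\ge w_i\mu_i+(1-\varepsilon)\beta_i$. Moreover, $\sum_i\beta_id_i\ge(k-\|\gamma\|)/2\ge f+\delta/4$. Since $S$ omits $f$ indices,
$$\sum_{i\in S}\mu_id_i\ \ge\ \sum_{i=1}^n\min(\mu_i,1)\,d_i-f\ \ge\ \sum_{i=1}^nw_i\mu_id_i+(1-\varepsilon)\Bigl(f+\frac\delta4\Bigr)-f\ \ge\ \sum_{i=1}^nw_i\mu_id_i .$$
Multiplying by $e^{\ell+B(y)}$ and using (5) gives (4).

*Step 2: if $\|\gamma\|>\delta/2$, one step decreases $\Phi$.* Keep $\ell$ fixed and move along $(c,\sigma)-t\sigma\gamma/\|\gamma\|$, for $0\le t\le1/2$. Write $U=-\gamma/\|\gamma\|$, and let $v$ be its last coordinate. Along this segment, $B(x_i)$ equals
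$$\log\sigma+\log\|P(x_i)+tU\|^2-\log(1+tv),$$
where $\|P(x_i)+tU\|\ge1+tv\ge1/2$. Its first derivative is at most $2$ in absolute value, by the gradient formula. Its second derivative is at most $8+4=12$. Since $0\le\phi'\le1$ and $\phi'$ is $1/\varepsilon$-Lipschitz, the new value of $\Phi$ is at most
$$\Phi(c,\sigma)-t\|\gamma\|+8nt^2/\varepsilon .$$
The choice $t=\varepsilon\delta/(32n)$ decreases $\Phi$ by at least $\delta^3/(512n^2)$.

*Step 3: a good starting point.* Let $r_1(c)\ge\dots\ge r_n(c)$ be the distances from $c$ to the inputs. Let $c_0$ be an input minimizing $r_{f+1}$, and let $\sigma_0=r_{f+1}(c_0)>0$.

For any $c$, the ball of center $c$ and radius $r_{f+1}(c)$ contains $h$ inputs, so $\sigma_0\le2r_{f+1}(c)$. This ball shares an input with the ball of center $c_0$ and radius $\sigma_0$, so $\|c-c_0\|\le3r_{f+1}(c)$. Therefore $r_j(c_0)\le4r_j(c)$ for $j\le f+1$. The function
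$$R(c)=2\sum_{j\le f}\log r_j(c)+\delta\log r_{f+1}(c)$$
thus satisfies $R(c_0)\le R(c)+k\log4$.

Let $B_j=\log(\sigma+r_j(c)^2/\sigma)$ and $J(c,\sigma)=\sum_{j\le2f}B_j+\delta B_{2f+1}$. This is the value that $\Phi$ would take with $t_+$ in place of $\phi(t)$, so $J\le\Phi\le J+n\varepsilon$.

Each $B_j$ is at least the larger of $2\log r_j(c)-\log\sigma$ and $\log\sigma$, and exceeds it by at most $\log2$. Use the first expression on the first $k/2$ units of weight in $J$, and the second on the remaining $k/2$ units. This gives $J(c,\sigma)\ge R(c)$. At $(c_0,\sigma_0)$ these choices are the larger ones, so $J(c_0,\sigma_0)\le R(c_0)+k\log2$. Hence
$$\Phi(c_0,\sigma_0)-\inf\Phi\le k\log8+n\varepsilon\le3n .$$

Starting from $(c_0,\sigma_0)$, Step 2 can thus be applied only $O(n^3/\delta^3)$ times before Step 1 applies. Finding $\ell$ amounts to solving one monotone piecewise linear equation. Finally, the procedure can be run on an isometric copy of the inputs in $\mathbb R^n$, obtained from the distances by a Cholesky factorization. ∎

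The second lemma keeps track of the directions in which the minorant has slack. It allows a real parameter $\varphi\ge f$ in place of $f$.

**Lemma 2** (Reweighting). *Let $\varphi\in[f,n/2)$ and $H=n-\varphi$. Assume that every point occurs fewer than $H$ times among the inputs. Let $\Lambda$ be a continuous function on positive semidefinite matrices that is positive on nonzero ones. Then there is $w\in(0,1]^n$ with $\sum_iw_i=H$ such that, with*
$$z=\frac1H\sum_iw_ix_i,\qquad C=\sum_iw_i(x_i-z)(x_i-z)^\top,\qquad\lambda=\Lambda(C)>0,$$
*every $y\in\mathbb R^d$ satisfies*
$$H\,s(y)\ge H\|y-z\|^2-\frac\varphi\lambda\,(y-z)^\top C\,(y-z)+\operatorname{tr}C-\lambda .\tag{6}$$

*Proof.* Let $\mathcal W=\{w\in[0,1]^n:\sum_iw_i=H\}$. For $w\in\mathcal W$, define $z$, $C$ and $\lambda$ as in the statement. The assumption gives $C\ne0$, so $\tau=\lambda/\varphi$ is positive. Put $r_i=\|x_i-z\|$ and
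$$w_i'=\frac1{1+(r_i^2-\rho)_+/\tau},$$
where $\rho\in\mathbb R$ is chosen so that $\sum_iw_i'=H$. This sum is jointly continuous in $(w,\rho)$. As a function of $\rho$, it increases strictly from $0$ until it reaches $n$. Hence $\rho$ is unique and depends continuously on $w$.

By Brouwer's theorem, the map $w\mapsto w'$ has a fixed point $w\in\mathcal W$. Translate the inputs so that $z=0$.

Fix $S$, and let $a=\frac Hh\mathbf 1_S\in\mathcal W$. Put
$$\chi=\sum_i\frac{(a_i-w_i)^2}{w_i}=\sum_i\frac{a_i^2}{w_i}-H .$$
We have $\sum_i(a_i-w_i)=0$ and $(r_i^2-\rho)_+=\tau(1/w_i-1)$. Also, $a_i\le w_i=1$ whenever $r_i^2<\rho$. Using $a_i\ge a_i^2$ in the last step,
$$\sum_i(a_i-w_i)r_i^2\ \ge\ \sum_i(a_i-w_i)(r_i^2-\rho)_+\ =\ \tau\Bigl(\sum_i\frac{a_i}{w_i}-n\Bigr)\ \ge\ \tau\chi-\lambda .$$
Since $\sum_iw_ix_i=0$, the Cauchy–Schwarz inequality gives
$$2\sum_ia_i\langle x_i,y\rangle=2\sum_i(a_i-w_i)\langle x_i,y\rangle\le2\sqrt{\chi\,y^\top Cy}\le\tau\chi+\frac{y^\top Cy}\tau .$$
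Combining the two displays with $\sum_iw_ir_i^2=\operatorname{tr}C$ yields
$$\sum_ia_i\|x_i-y\|^2\ge H\|y\|^2-\frac{y^\top Cy}\tau+\operatorname{tr}C-\lambda .$$
The minimum of the left side over $S$ is $H\,s(y)$. ∎

### 4.2 Three ways to keep $m$ inputs

We need one approximation lemma for each class of rules. The first is a deterministic form of Maurey's lemma without repetitions. It uses the weight update of [Bre75].

**Lemma 3** (Uniform weights). *Let $p$ be a probability vector with $p_i\le1/m$ for all $i$. Let $z=\sum_ip_ix_i$ and $V=\sum_ip_i\|x_i-z\|^2$. In $O(mnd)$ operations, one can find a set $M$ of $m$ indices with $\|\frac1m\sum_{i\in M}x_i-z\|^2\le V/m$.*

*Proof.* We maintain a set $M$ of size $m-k$ and a vector $q\in[0,1]^n$ that vanishes on $M$ and has sum $k$. Initially $M=\emptyset$ and $q=mp$. Define
$$\mu=\frac1k\sum_jq_jx_j,\qquad Q=\sum_jq_j\|x_j-\mu\|^2,\qquad u=\sum_{j\in M}x_j+\sum_jq_jx_j-mz .$$
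Among the indices with $q_i>0$, choose $i$ minimizing $\|u+x_i-\mu\|$, and put $v=x_i-\mu$. Comparing with the average under $q/k$ gives $2\langle u,v\rangle+\|v\|^2\le Q/k$.

Let $t=(1-q_i)/(k-q_i)$ if $k\ge2$, and $t=1$ if $k=1$. In both cases $0\le kt\le1$. Add $i$ to $M$, set $q_i$ to zero, and multiply the other entries of $q$ by $1-t$. The new vector has sum $k-1$.

In terms of the old values, $(1-t)q_i=1-kt$, so the new value of $u$ is $u'=u+ktv$. Hence
$$\|u'\|^2\le\|u\|^2+kt\bigl(2\langle u,v\rangle+\|v\|^2\bigr)\le\|u\|^2+tQ .$$
A weighted mean minimizes the weighted sum of squared distances, so the new value of $Q$ is at most $(1-t)Q$. Thus $\|u\|^2+Q$ never increases. It starts at $mV$, so $\|\sum_{i\in M}x_i-mz\|^2\le mV$ at the end. ∎

The second lemma is an affine version of the volume sampling identity of [DRVW06]. We write $E_k(\Gamma)$ for the $k$-th elementary symmetric polynomial in the eigenvalues of $\Gamma$.

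**Lemma 4** (Affine weights). *Let $p$ be a probability vector, and let $v_1,\dots,v_n$ satisfy $\sum_ip_iv_i=0$. Assume that $\Gamma=\sum_ip_iv_iv_i^\top$ has rank at least $m$. Then the affine hull of some $m$ of the $v_i$ contains a point of squared norm at most $E_m(\Gamma)/E_{m-1}(\Gamma)$.*

*Proof.* For a set $M$ of $m$ indices, let $\Delta_M$ be the squared distance from $0$ to the affine hull of $(v_i)_{i\in M}$. Let $A_M\ge0$ be the Gram determinant of the $m-1$ edge vectors leaving one of these points.

For $t\ge0$, the vectors $(v_i,\sqrt t)_{i\in M}$ have Gram determinant $A_M(\Delta_M+t)$. The second moment matrix of all the vectors $(v_i,\sqrt t)$ under $p$ is block diagonal, with blocks $\Gamma$ and $t$. The Cauchy–Binet formula gives
$$\sum_{|M|=m}\Bigl(\prod_{i\in M}p_i\Bigr)A_M(\Delta_M+t)=E_m(\Gamma)+tE_{m-1}(\Gamma).$$
Comparing coefficients of $t$ shows that $E_m(\Gamma)/E_{m-1}(\Gamma)$ is a weighted average of the $\Delta_M$. ∎

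The third lemma preserves $D$ coordinates exactly and the others approximately, in the spirit of [Ban19].

**Lemma 5** (Convex weights). *Let $D\ge2$ and $k=m-D(D+2)\ge1$. Let $p$ be a probability vector, and let $u_i\in\mathbb R^D$ and $v_i\in\mathbb R^d$ satisfy $\sum_ip_iu_i=0$ and $\sum_ip_iv_i=0$. Put $V=\sum_ip_i\|v_i\|^2$. Then there is a probability vector $c$ with at most $m$ nonzero entries such that*
$$\sum_ic_iu_i=0,\qquad\Bigl\|\sum_ic_iv_i\Bigr\|^2\le\frac D{D-1}\cdot\frac Vk .$$

*Proof.* By splitting indices into copies, we may assume that $p_i\le1/k$. Let $L=D/(D-1)$, $\eta>0$ and $\omega_i=\|v_i\|^2+\eta$. Let $c$ minimize the quadratic form
$$q(c)=\Bigl\|\sum_ic_iv_i\Bigr\|^2-L\sum_i\omega_ic_i^2$$
over the polytope defined by $0\le c_i\le1/k$ and by the $D+2$ equations
$$\sum_ic_i=1,\qquad\sum_ic_iu_i=0,\qquad\sum_ic_i\omega_i=V+\eta .$$
The vector $p$ is feasible and $q(p)\le0$. Hence $\|\sum_ic_iv_i\|^2\le L\sum_i\omega_ic_i^2\le L(V+\eta)/k$.

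At most $k$ entries of $c$ equal $1/k$. Let $A=\{i:0<c_i<1/k\}$. The perturbations supported on $A$ that preserve the equations form a space of dimension at least $|A|-D-2$. Small perturbations of both signs are feasible, so $q\ge0$ on this space.

By the Courant–Fischer theorem, the Gram matrix of $(v_i/\sqrt{\omega_i})_{i\in A}$ then has at least $|A|-D-2$ eigenvalues that are at least $L$. Its trace is at most $|A|$. So $L(|A|-D-2)\le|A|$, that is, $|A|\le D(D+2)$.

Thus $c$ has at most $m$ nonzero entries. We conclude by taking a limit point as $\eta\to0$. ∎

### 4.3 The upper bounds on $K_m$

*Proof of Theorem 2.* For (a) and (b), take $w$ from Lemma 1, with $\delta=0$ in case (a). The vector $p=w/(g-\delta)$ satisfies $p_i\le1/m$. Let $z$ and $V$ be its mean and variance. Then (4) reads
$$(g-\delta)\bigl(\|y-z\|^2+V\bigr)\le h\,s(y).$$
Lemma 3 gives an average $z+e$ of $m$ inputs with $\|e\|^2\le V/m$. By Young's inequality,
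$$\|y-z-e\|^2\le\Bigl(1+\frac1m\Bigr)\bigl(\|y-z\|^2+m\|e\|^2\bigr)\le\Bigl(1+\frac1m\Bigr)\frac h{g-\delta}\,s(y).$$
Proposition 2 gives both bounds. For the running time, we compute the distances in $O(n^2d)$ operations and run Lemmas 1 and 3 on an isometric copy of the inputs in $\mathbb R^n$.

For (c), suppose first that $h$ inputs equal a point $z$. Then $h\,s(y)\ge g\|y-z\|^2$, so $\kappa(z)\le f/g$, and we select $m$ of these inputs.

Otherwise, apply Lemma 2 with $\varphi=f$ and $\Lambda(C)=\theta\operatorname{tr}C$, where $f/h<\theta<1$. Translate so that $z=0$. Lemma 3 with $p=w/h$ gives an average $e$ of $m$ inputs with $hm\|e\|^2\le\operatorname{tr}C$. Since $y^\top Cy\le\|y\|^2\operatorname{tr}C$, inequality (6) gives
$$h\,s(y)\ge(h-f/\theta)\|y\|^2+(1-\theta)hm\|e\|^2 .$$
By the Cauchy–Schwarz inequality and Proposition 2,
$$\kappa(e)\le\frac h{h-f/\theta}+\frac1{(1-\theta)m}-1=\frac f{\theta h-f}+\frac{h/m}{h-\theta h}.$$
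The two denominators can be any positive numbers with sum $g$. The minimum over $\theta$ is therefore $(\sqrt f+\sqrt{h/m})^2/g$. ∎

*Proof of Theorem 1.* Let $\kappa\ge f/g$ be the right side of (2) or (3). Choose $\varphi\in[f,n/2)$ with $\varphi/(n-2\varphi)=\kappa$, and put $H=n-\varphi$ and $G=n-2\varphi$. By Proposition 2, we need an allowed output $z'$ such that
$$G\|y-z'\|^2\le H\,s(y)\qquad\text{for all }y.\tag{7}$$
If a point occurs at least $H$ times among the inputs, then each vector $\frac Hh\mathbf 1_S$ gives it weight at least $H-\varphi=G$. That single input satisfies (7). Assume from now on that there is no such point.

*Step 1: an ellipsoid of valid outputs.* Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $C$, padded with zeros. Apply Lemma 2 with
$$\Lambda(C)=\max\Bigl\{\lambda_1,\frac{\operatorname{tr}C}{m-1}\Bigr\}\ \text{ for (2)},\qquad\Lambda(C)=\lambda_1+\dots+\lambda_D\ \text{ for (3)}.$$
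Translate so that $z=0$. Put
$$\Theta=C/\lambda,\qquad b=\operatorname{tr}C-\lambda,\qquad N(y)=y^\top(I-\Theta)y .$$
In both cases, $0\preceq\Theta\preceq I$ and $b\ge0$. Inequality (6) becomes
$$H\,s(y)\ge G\|y\|^2+\varphi N(y)+b .$$
We claim that a point $e$ satisfies (7) as soon as
$$\langle e,y\rangle^2\le\frac{\kappa b}H\,N(y)\qquad\text{for all }y.\tag{8}$$
Indeed, taking $y=e$ in (8) gives $G\|e\|^2\le\varphi b/H$. Moreover,
$$2G|\langle e,y\rangle|\le2\sqrt{\frac{Gb}H\cdot\varphi N(y)}\le\frac{Gb}H+\varphi N(y).$$
Since $G+\varphi=H$, we get $G\|y-e\|^2\le G\|y\|^2+\varphi N(y)+b$, which proves the claim. It remains to find a combination $e$ of $m$ inputs that satisfies (8).

*Step 2: affine weights.* If $C$ has rank less than $m$, then $e=0$ is a convex combination of at most $m$ inputs by Carathéodory's theorem. Assume that the rank is at least $m$.

Let $\theta_j=\lambda_j/\lambda\in[0,1]$ and $\mu=\sum_j\theta_j$. Then $\mu\le m-1$ and $b=\lambda(\mu-1)$. For $t\in(0,1]$, let $Z_t$ be a sum of independent Bernoulli variables with parameters $t\theta_j$, and let
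$$\pi_t=\frac{\mathbb P(Z_t=m)}{\mathbb P(Z_t=m-1)} .$$
At most $m-1$ of the $\theta_j$ equal one, and at least $m$ are positive. So the denominator is positive, including at $t=1$, and $\pi_t$ is continuous in $t$.

For $t<1$, apply Lemma 4 to $p=w/H$ and $v_i=(I-t\Theta)^{-1/2}x_i$. The matrix $\Gamma$ has eigenvalues $\frac\lambda{tH}\cdot\frac{t\theta_j}{1-t\theta_j}$. Up to a factor that does not depend on $k$, the probability $\mathbb P(Z_t=k)$ is the $k$-th elementary symmetric polynomial in the odds $\frac{t\theta_j}{1-t\theta_j}$. We thus obtain an affine combination $e_t$ of $m$ inputs with
$$e_t^\top(I-t\Theta)^{-1}e_t\le\frac{\lambda\pi_t}{tH},\qquad\text{hence}\qquad\langle e_t,y\rangle^2\le\frac{\lambda\pi_t}{tH}\,y^\top(I-t\Theta)y\quad\text{for all }y.$$
The points $e_t$ stay bounded as $t\to1$. The affine combinations of $m$ inputs form a closed set, so a limit point $e$ is one of them. It satisfies $\langle e,y\rangle^2\le\frac{\lambda\pi_1}HN(y)$.

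To get (8), we check that $\pi_1\le\kappa(\mu-1)$, using Lemma A.1.

- If $\lambda=\operatorname{tr}C/(m-1)$, then $\mu=m-1$. The lemma with $k=m$ gives
$$\pi_1\le\frac{m-1}m=\frac{m-1}{m(m-2)}(\mu-1).$$
- If $\lambda=\lambda_1$, then $\theta_1=1$. So $Z_1-1$ is a sum of independent Bernoulli variables with mean $\mu-1\le m-2$. The lemma with $k=m-1$ gives
$$\pi_1\le\frac{\mu-1}{m-1}\le\frac{m-1}{m(m-2)}(\mu-1).$$

This proves (2).

*Step 3: convex weights.* By adding zero coordinates, we may assume that $d>D$. Write $x_i=u_i+v_i$, where $u_i$ is the orthogonal projection of $x_i$ on the span of the $D$ leading eigenvectors of $C$. For $p=w/H$, we have $\sum_ip_i\|v_i\|^2=b/H$.

Lemma 5 gives a convex combination $e$ of at most $m$ inputs that is orthogonal to these eigenvectors and satisfies
$$\|e\|^2\le\frac D{D-1}\cdot\frac b{H\,(m-D(D+2))}.$$
The remaining eigenvalues of $\Theta$ are at most $1/D$. Hence $\langle e,y\rangle^2\le\frac D{D-1}\|e\|^2N(y)$ for all $y$. This gives (8) and proves (3). ∎

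## 5 Numerical illustration

Table 2 evaluates the bounds for $n=100$ and $f=10$, the example used in [BBFE26], with $d\ge100$. The entries come from the formulas above and are rounded outward. The universal lower bound is $0.125$.

| $m$ | $\kappa^\star$ of $m$-MultiKrum | $K_m^{\rm unif}$ | $K_m^{\rm aff}$ |
|---|---|---|---|
| 1 | $\ge1.195$ | $1.25$ | $1.25$ |
| 5 | $\ge1.195$ | $[0.237,\ 0.350]$ | $[0.188,\ 0.267]$ |
| 10 | $\ge1.195$ | $[0.181,\ 0.238]$ | $0.125$ |
| 40 | $\ge1.195$ | $[0.139,\ 0.154]$ | $0.125$ |
| 80 | $\ge0.285$ | $[0.125,\ 0.140]$ | $0.125$ |
| 90 | $\ge0.500$ | $[0.125,\ 0.217]$ | $0.125$ |

*Table 2: Robustness coefficients for $n=100$ and $f=10$. The MultiKrum column uses Appendix B, and [BBFE26] for $m=90$.*

In this example, a well-chosen plain average of five inputs is more robust than MultiKrum with ninety. Theorem 3 gives $m^\dagger_{\rm aff}\in\{9,10\}$.

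## 6 Concluding remarks

Keeping few inputs costs nothing in worst-case robustness, provided that about $n/f$ of them are kept and that they may be weighted. Requiring equal weights adds a term of order $\frac{n-f}{m(n-2f)}$ for $m\le(n-2f)/2$, and an efficient rule achieves this order.

Three questions remain open.

1. The rules of Theorem 1 and Theorem 2(c) rely on a fixed point, and we prove no running time bound for them. Can they be computed in polynomial time?
2. The weights behind the bound $\lceil n/f\rceil$ may be negative. Do $n/f+O(1)$ inputs suffice with nonnegative weights?
3. What is the exact constant in the additional term for plain averages when $m\ge2$?

## Appendix A. An inequality for sums of Bernoulli variables

We use the following result of Hoeffding [Hoe56, Cor. 2.1]. Fix a function $\psi$, a number of independent Bernoulli variables, and the mean of their sum $Z$. Then the maximum of $\mathbb E\,\psi(Z)$ is attained by parameters that take at most one value other than $0$ and $1$.

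**Lemma A.1.** *Let $k\ge1$ be an integer, and let $Z$ be a sum of independent Bernoulli variables with mean $\mu\le k-1$. Then $k\,\mathbb P(Z=k)\le\mu\,\mathbb P(Z=k-1)$.*

*Proof.* Apply Hoeffding's result to $\psi=k\mathbf 1_{\{k\}}-\mu\mathbf 1_{\{k-1\}}$. We may then assume that $Z=a+\mathrm{Bin}(N,\theta)$, with integers $a,N\ge0$ and $0<\theta<1$. Put $j=k-a$, so that $N\theta\le j-1$.

If $N<j$, then $\mathbb P(Z=k)=0$. Otherwise, $N-j+1\le N(1-\theta)$ gives
$$\frac{\mathbb P(Z=k)}{\mathbb P(Z=k-1)}=\frac{(N-j+1)\,\theta}{j\,(1-\theta)}\le\frac{N\theta}j\le\frac{N\theta+a}{j+a}=\frac\mu k .\qquad∎$$

## Appendix B. A lower bound for $m$-MultiKrum

The two-cluster example that [BBFE26] uses for Krum extends to every $m$.

**Proposition B.1.** *Let $m\le n-f$ and $k=\max\{m,\lfloor n/2\rfloor+1\}$. The robustness coefficient of $m$-MultiKrum is at least $(n-k)/(k-f)$.*

*Proof.* Place $k\le h$ inputs at $0$ and $n-k$ inputs at $1$. Then $h\,s(0)=h-k$ is smaller than $h\,s(1)=k-f$, so MultiKrum outputs $0$. Proposition 2 with $y=1$ gives $1+\kappa(0)\ge h/(k-f)$. ∎
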